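# A ONE-SIXTH POWER LAW FOR THE NUMBER OF LOCAL SOLUTIONS IN RANK-1 APPROXIMATION OF REAL RANDOM BIPARTITE STATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative schemes for the rank-1 separable approximation of a bipartite density matrix return different answers from different starting values. This paper asks how many answers there are for a typical state. The state is a trace-normalized real Wishart matrix on $\mathbb R^m\otimes\mathbb R^n$ with $r$ degrees of freedom, where $2\le m\le n\le r$. The mean number of local solutions is shown to lie between $(cn/m)^{(m-1)/6}$ and $(Cn/m)^{(m-1)/6}$ for absolute constants $c,C>0$. For fixed $m$ and $n\to\infty$, the number obeys a law of large numbers. Its constant and the limiting distribution of the locally optimal values are expressed through the Airy$_1$ point process. The same counts apply to the attracting fixed points of the power-like and SVD-like schemes of Chu and Lin, and to the locally best rank-1 approximations of a real Gaussian $m\times n\times r$ tensor.

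**Key words.** bipartite system, rank-1 approximation, random density matrix, local maxima, Kac–Rice formula, Airy point process

**AMS subject classifications.** 15A69, 60B20, 60G60, 65H17, 81P40

## 1. Introduction

An ascent method for a nonconvex problem is usually restarted several times, and the best outcome is kept. The reliability of this practice depends on how many local solutions compete and how far apart their values lie. A convergence theorem says nothing about either quantity.

The rank-1 approximation of a bipartite quantum state is a case in point. Chu and Lin [7] proposed two convergent schemes for it. For a random state with subsystems of dimensions 5 and 16, they obtained nine optimal values from 200 starts, and they remarked that the dependence of this number on the data is unclear. In further tests the values were distinct but tightly clustered. These observations lead to our question: *if one subsystem is small and the other grows, how fast do the local solutions of a typical state multiply?*

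### 1.1. Basic problem

Let $A\in\mathbb R^{mn\times mn}$ be symmetric and positive semidefinite. Finding the multiple of $(\mathbf x\mathbf x^\top)\otimes(\mathbf y\mathbf y^\top)$ nearest to $A$ in the Frobenius norm amounts to maximizing

$$\lambda(\mathbf x,\mathbf y):=\langle A(\mathbf x\otimes\mathbf y),\mathbf x\otimes\mathbf y\rangle,\qquad (\mathbf x,\mathbf y)\in S^{m-1}\times S^{n-1}.\tag{1.1}$$

A *local solution* is a local maximizer of (1.1), with the pairs $(\pm\mathbf x,\pm\mathbf y)$ identified. We write $N$ for the number of local solutions.

The SVD-like scheme of [7] replaces $\mathbf p=\mathbf x\otimes\mathbf y$ by a unit product vector $\mathbf q$ maximizing $\langle A\mathbf p,\mathbf q\rangle$. The power-like scheme performs this maximization over the first factor only and then, from the updated point, over the second factor only.

### 1.2. Random density matrix

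Call an array *standard Gaussian* if its entries are independent $\mathcal N(0,1)$ variables. Let $\mathcal G\in\mathbb R^{mn\times r}$ be standard Gaussian, with blocks $G_1,\dots,G_m\in\mathbb R^{n\times r}$, and set

$$A:=\mathcal G\mathcal G^\top/\|\mathcal G\|_F^2.\tag{1.2}$$

This is the real version of the induced ensemble of density matrices [20]. It is almost surely positive definite when $r\ge mn$.

We also regard $\mathcal G$ as an $m\times n\times r$ tensor. Lemma 2.1 shows that the law of $N$ is symmetric in the three dimensions. We therefore assume throughout that $2\le m\le n\le r$, and we put

$$d:=m-1,\qquad s_\pm:=\sqrt r\pm\sqrt n,\qquad \tau:=2\big(n^{-1/2}+r^{-1/2}\big)^{-1/3}.$$

Note that $n^{1/6}\le\tau\le2n^{1/6}$.

### 1.3. Number of local solutions

Theorem 3.6 establishes, for all such $m,n,r$, that

$$(cn/m)^{(m-1)/6}\le\mathbb EN\le(Cn/m)^{(m-1)/6}.\tag{1.3}$$

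Theorem 4.5 shows that the mean is typical when $m$ is fixed. As $n\to\infty$, with any $r=r_n\ge n$,

$$N/\tau^{m-1}\to\kappa_m\in(0,\infty)\quad\text{in }L^1.\tag{1.4}$$

It also identifies $\kappa_m$ and the limiting distribution of the locally optimal values.

The exponent can be anticipated as follows. Eliminating $\mathbf y$ leaves the spectral norm of $\sum_ix_iG_i$ as a function on $S^{m-1}$. Its slope is of order one, but its values fluctuate only by order $n^{-1/6}$, so it must turn on that length scale. This does not yet produce local maxima. Their existence depends on the Hessian, which is a difference of two terms of size $\sqrt r$ that cancel to order $n^{1/6}$.

### 1.4. Related counting problems

Friedland and Ottaviani [12] counted the complex critical rank-1 approximations of a generic tensor. The closest work to ours is by Draisma and Horobeţ [11], who wrote the mean number of real critical points for a Gaussian tensor as an expected determinant. Their formula is our starting point.

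Dartois and McKenna [9] analyzed such determinants for tensors with equal dimensions. For bipartite spherical spin glasses with proportional dimensions, counts of local optima and critical points have been studied on the exponential scale [2, 14, 18]. That scale does not detect the polynomial growth in (1.4). To our knowledge, the order of $N$ was not known even for $m=2$. Conversely, (1.3) gives no sharp rate when $n/m$ stays bounded.

Several of our tools have precedents.

- Absorbing a Kac–Rice determinant into the law of an extreme eigenvalue is a device from [1, 13].
- Lemma 3.2 adapts the loop equation argument of Bourgade, Mody, and Pain [5].
- A renormalized sum of reciprocal Airy gaps, as in Lemma 4.1, was constructed by Landon and Sosoe [15].
- Decorrelation of the top eigenvalue along a Hermitian pencil underlies the study of the numerical radius by Bao and Cipolloni [3]. Decorrelation of eigenvectors is studied in [6, 8], and we use the Gaussian covariance identity as in [6].

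The remainder of the paper is arranged as follows. Section 2 recasts the problem in terms of the spectral norm and derives an exact formula for the mean. Section 3 proves (1.3), and section 4 proves (1.4).

## 2. Spectral norm formulation

Define

$$G(\mathbf x):=\sum_ix_iG_i,\qquad \mathscr T(\mathbf x,\mathbf y,\mathbf z):=\mathbf y^\top G(\mathbf x)\mathbf z,\qquad f(\mathbf x):=\|G(\mathbf x)\|_2,$$

where all arguments are unit vectors. Then $\|\mathcal G\|_F\sqrt\lambda=\max_{\mathbf z}\mathscr T$ and $f=\max_{\mathbf y,\mathbf z}\mathscr T$. The local maximizers of $\mathscr T$ give the locally best rank-1 approximations of the tensor $\mathcal G$.

For a matrix $Z$, write $\widehat Z:=\begin{bmatrix}0&Z\\Z^\top&0\end{bmatrix}$. Given unit vectors $\mathbf y,\mathbf z$, let $Z_\perp$ be the compression of $Z$ to $\mathbf y^\perp\times\mathbf z^\perp$, and let

$$\mathbf b(Z):=\big((I-\mathbf y\mathbf y^\top)Z\mathbf z,\ (I-\mathbf z\mathbf z^\top)Z^\top\mathbf y\big)\in\mathbf y^\perp\oplus\mathbf z^\perp.$$

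If $Z$ is standard Gaussian, then $\mathbf y^\top Z\mathbf z$, $\mathbf b(Z)$, and $Z_\perp$ are independent and standard Gaussian.

Fix $(\mathbf x,\mathbf y,\mathbf z)$ and an orthonormal basis $\mathbf e_1,\dots,\mathbf e_d$ of $\mathbf x^\perp$, and write $G=G(\mathbf x)$. The gradient of $\mathscr T$ on the product of spheres consists of $\mathbf b(G)$ and the numbers $\mathbf y^\top G(\mathbf e_i)\mathbf z$. Its negative Hessian is

$$\begin{bmatrix}sI_d&-B^\top\\-B&sI-\widehat G_\perp\end{bmatrix},\qquad s=\mathbf y^\top G\mathbf z,\quad B=\big[\mathbf b(G(\mathbf e_1)),\dots,\mathbf b(G(\mathbf e_d))\big].\tag{2.1}$$

The gradient, $s$, $B$, and $G_\perp$ are independent and standard Gaussian.

### 2.1. Local solutions

We first check that $N$ counts what one observes in computation.

**Lemma 2.1.** *Almost surely, all critical points of $\mathscr T$ are nondegenerate, and the local maximizers of $\lambda$, $\mathscr T$, and $f$ correspond bijectively up to signs. They are finite in number and have distinct values.*

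*Proof.* At each point the gradient is a surjective linear function of $\mathcal G$. Hence the pairs consisting of a tensor and one of its critical points form a manifold of dimension $mnr$. Its projection onto the tensors is singular exactly at the degenerate critical points. Sard's theorem gives nondegeneracy, and compactness gives finiteness.

A local maximizer of $f$ extends to one of $\lambda$ by choosing an optimal $\mathbf y$. One of $\lambda$ extends to one of $\mathscr T$ by choosing the optimal $\mathbf z$. At a local maximizer of $\mathscr T$, the matrix (2.1) is positive definite, so $s>\|G_\perp\|_2$. Thus $(\mathbf y,\mathbf z)$ is the simple dominant singular pair of $G(\mathbf x)$. This pair varies continuously with $\mathbf x$, so $\mathbf x$ locally maximizes $f$.

Finally, two different local solutions persist smoothly under perturbation of $\mathcal G$. The difference of their $\mathscr T$-values has gradient $\mathbf x\circ\mathbf y\circ\mathbf z-\mathbf x'\circ\mathbf y'\circ\mathbf z'\ne0$, where $\circ$ is the outer product. It therefore vanishes only on a null set. ∎

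Call a fixed point *attracting* if the iterates from all nearby starting values converge to it, up to signs.

**Lemma 2.2.** *Almost surely, the attracting fixed points of either scheme are precisely the local solutions.*

*Proof.* Positive semidefiniteness gives

$$\langle A\mathbf q,\mathbf q\rangle\ge2\langle A\mathbf p,\mathbf q\rangle-\langle A\mathbf p,\mathbf p\rangle.\tag{2.2}$$

Hence, as in [7], a step of either scheme does not decrease $\lambda$, and it increases $\lambda$ unless the current point is critical. An attracting fixed point is therefore a local maximizer.

Conversely, a local solution $\mathbf p$ is a strict local maximizer and an isolated critical point, by Lemma 2.1. By (2.2), it is also a strict local maximizer of $\mathbf q\mapsto\langle A\mathbf p,\mathbf q\rangle$ on unit product vectors. Its factors thus form the simple dominant singular pair of this bilinear form. Both iteration maps consequently fix $\mathbf p$ and are continuous near it. Since $-\lambda$ is a strict Lyapunov function there, $\mathbf p$ is attracting. ∎

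### 2.2. Counting formula

Fix $\mathbf x$. Let $\sigma_1>\dots>\sigma_n$ be the singular values of $G=G(\mathbf x)$. The eigenvalues $\mu_1\ge\dots\ge\mu_{n+r}$ of $\widehat G$ are the $\pm\sigma_k$ and $r-n$ zeros. A primed sum runs over $2\le j\le n+r-1$, so it omits $\pm\sigma_1$. Put

$$w_j:=\frac1{\sigma_1-\mu_j},\qquad T:=\sigma_1-{\sum}'w_j,\qquad V:={\sum}'w_j^2.$$

Let $\mathbf g$ and $H$ be the gradient and the negative Hessian of $f$ on the sphere at $\mathbf x$.

**Lemma 2.3.** *There are standard Gaussian vectors $\boldsymbol\xi_j\in\mathbb R^d$, independent of each other and of $G$, such that*

$$H=\sigma_1I-{\sum}'w_j\boldsymbol\xi_j\boldsymbol\xi_j^\top=TI-{\sum}'w_j(\boldsymbol\xi_j\boldsymbol\xi_j^\top-I).\tag{2.3}$$

*The vector $\mathbf g$ is standard Gaussian and independent of $(G,H)$. Conditionally on $G$, the second and third derivatives of $f$ at $\mathbf x$ along a fixed unit-speed great circle have $L^p$ norms at most $|T|+C_p\sqrt V$ and $C_p(1+V)$, respectively.*

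*Proof.* Let $(\mathbf y,\mathbf z)$ be the dominant singular pair of $G$. For a unit vector $\mathbf e\perp\mathbf x$, the matrix $Z=G(\mathbf e)$ is independent of $G$. Put $\mathbf b=\mathbf b(Z)$ and $R=(\sigma_1I-\widehat G_\perp)^{-1}$. The eigenvalues of $R$ are the $w_j$.

The matrix $\widehat Z$ maps $(\mathbf y,\mathbf z)$ to $\phi_1(\mathbf y,\mathbf z)+\mathbf b$, where $\phi_1=\mathbf y^\top Z\mathbf z$. The perturbation series of a simple eigenvalue therefore gives $\|G+tZ\|_2=\sigma_1+\phi_1t+\phi_2t^2+\phi_3t^3+O(t^4)$, with

$$2\phi_2=\mathbf b^\top R\mathbf b,\qquad 2\phi_3=(R\mathbf b)^\top(\widehat Z_\perp-\phi_1I)R\mathbf b.$$

Since $f(\mathbf x\cos\theta+\mathbf e\sin\theta)=\cos\theta\,\|G+Z\tan\theta\|_2$, its first three derivatives at $\theta=0$ are $\phi_1$, $2\phi_2-\sigma_1$, and $6\phi_3-\phi_1$.

Thus $H=\sigma_1I-B^\top RB$, and diagonalizing $R$ yields (2.3). The assertions on $\mathbf g$ and on the second derivative follow. Given $G$ and $\mathbf b$, the variable $\phi_3$ is centered Gaussian with standard deviation at most $\|R\mathbf b\|^2$. By Minkowski's inequality, the latter has conditional $L^p$ norm at most $C_pV$. ∎

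Define the *height* $a(\mathbf x):=\tau(f(\mathbf x)-s_+)$. For a function $h$, let $N(h)$ be the sum of $h(a(\mathbf x))$ over the local solutions. Write $\det_+X$ for $\det X$ if $X\succ0$, and for zero otherwise. Finally, set

$$c_d:=\frac{|S^d|}{2(2\pi)^{d/2}}=\frac{\sqrt\pi}{2^{d/2}\,\Gamma(m/2)}.$$

**Lemma 2.4.** *For measurable $h\ge0$, we have $\mathbb EN(h)=c_d\,\mathbb E[h(a(\mathbf x))\det_+H]$.*

*Proof.* The area formula for the projection in the proof of Lemma 2.1 is the Kac–Rice formula of [11, sections 2–3], and it admits nonnegative measurable weights. Each local solution accounts for four local maximizers of $\mathscr T$. Taking a Schur complement in (2.1), we obtain

$$4\,\mathbb EN(h)=\frac{|S^d|}{(2\pi)^{d/2}}\left\{\frac{|S^{n-1}||S^{r-1}|}{(2\pi)^{(n+r-2)/2}}\,\mathbb E\big[{\det}_+(sI-\widehat K)\,\Psi(s,K)\big]\right\}.$$

Here $s\in\mathbb R$ and $K\in\mathbb R^{(n-1)\times(r-1)}$ are independent and standard Gaussian, and

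$$\Psi(s,K):=h(\tau(s-s_+))\ \mathbb E_B\,{\det}_+\big(sI_d-B^\top(sI-\widehat K)^{-1}B\big)$$

depends on $K$ only through its singular values.

Now apply the same formula to the bilinear form $\mathbf y^\top G\mathbf z$. It identifies the braces with the expected sum of $\Psi(\mathbf y^\top G\mathbf z,G_\perp)$ over the local maximizers of that form. These are its two dominant singular pairs. Hence the braces equal $2\mathbb E[h(a(\mathbf x))\det_+H]$. ∎

## 3. Mean number of local solutions

In this section $c$ and $C$ denote positive absolute constants that may change from line to line.

The joint density of the singular values is proportional to $\prod_{k<l}(\sigma_k^2-\sigma_l^2)\prod_k\sigma_k^{r-n}e^{-\sigma_k^2/2}$. Given $\sigma_2,\dots,\sigma_n$, the density of $\sigma_1$ is therefore proportional to $e^{-U}$ on $(\sigma_2,\infty)$, where

$$U(s):=\frac{s^2}2-{\sum}'\log(s-\mu_j),\qquad U'(\sigma_1)=T,\qquad U''(\sigma_1)=1+V.\tag{3.1}$$

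The function $U''$ is positive and decreasing. The identity $T=U'(\sigma_1)$ explains the cancellation in (2.3).

### 3.1. Edge estimates

We begin with two known facts.

**Lemma 3.1.** (a) *For $t\ge0$ and $p\ge1$,*

$$\mathbb P(|\sigma_1-s_+|\ge tn^{-1/6})\le Ce^{-ct^{3/2}},\qquad \|\sigma_1-s_+\|_{L^p}\le Cp^{2/3}n^{-1/6}.$$

(b) *As $n\to\infty$ with any $r\ge n$, the sequence $(\tau(\sigma_k-s_+))_k$ converges in finite-dimensional distributions to the Airy$_1$ point process $\mathsf a_1>\mathsf a_2>\cdots$. Almost surely, $\mathsf a_k\to-\infty$.*

*Proof.* Part (b) is [19, Theorem 1.4 and Proposition 3.5], written for singular values.

By [17, Theorem 2], for $0<\varepsilon\le\sqrt{n/r}$,

$$\mathbb P\big(\sigma_1^2\ge s_+^2(1+\varepsilon)\big)\le Ce^{-cn^{1/4}r^{3/4}\varepsilon^{3/2}},\qquad \mathbb P\big(\sigma_1^2\le s_+^2(1-\varepsilon)\big)\le Ce^{-cn^{1/2}r^{3/2}\varepsilon^3}.$$

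Taking $\varepsilon=tn^{-1/6}/s_+$ proves the tail bound for $t\le n^{2/3}$, and hence for $t\le4n^{2/3}$ after changing $c$. For larger $t$, use $\mathbb P(\sigma_1\notin[s_--u,s_++u])\le2e^{-u^2/2}$ [10, Theorem II.13] with $u=tn^{-1/6}/2$. Integrating the tail gives the moment bound. ∎

The cancellation is measured by

$$Y(\zeta):=\zeta-\operatorname{tr}(\zeta I-\widehat G)^{-1},\qquad D(\zeta):=\frac{(\zeta^2-s_+^2)(\zeta^2-s_-^2)}{\zeta^2}.$$

**Lemma 3.2.** *Let $\zeta=s_++\mathrm i\eta$ with $0<\eta\le\sqrt n$, and let $p\ge2$ be even. Then, at $\zeta$,*

$$\|Y^2-D\|_{L^p}\le\frac{8\sqrt p}\eta\|Y\|_{L^p},\qquad \|Y\|_{L^p}\le4n^{1/4}\eta^{1/2}+\frac{8\sqrt p}\eta.$$

*Proof.* Put $M=(\zeta^2I-GG^\top)^{-1}$, $q=\operatorname{tr}M$, $W=MG$, and $\omega_k=\sigma_k/(\zeta^2-\sigma_k^2)$. The differential of $W$ is $M\,dG+M(dG\,G^\top+G\,dG^\top)MG$. With the bilinear trace pairing,

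$$\langle G,W\rangle=\zeta^2q-n,\qquad \operatorname{div}W=rq+q(\zeta^2q-n)+\sum_k\omega_k^2.$$

Also, $Y=(\zeta^2-r+n)/\zeta-2\zeta q$ and $D=(\zeta^2-r+n)^2/\zeta^2-4n$. Thus $\Delta:=Y^2-D$ satisfies

$$\operatorname{div}W-\langle G,W\rangle=\Delta/4+\sum_k\omega_k^2.$$

Gaussian integration by parts against the bounded smooth function $\Phi=\overline\Delta|\Delta|^{p-2}$ yields

$$\mathbb E|\Delta|^p=-4\,\mathbb E\Big[\Phi\sum_k\omega_k^2\Big]-4\,\mathbb E\sum_k\omega_k\frac{\partial\Phi}{\partial\sigma_k}.$$

We have $|\omega_k|\le|\zeta-\sigma_k|^{-1}\le1/\eta$ and $|\partial Y/\partial\sigma_k|\le2|\zeta-\sigma_k|^{-2}$, while

$$\operatorname{Im}Y(\zeta)=\eta\Big(1+\sum_j|\zeta-\mu_j|^{-2}\Big).\tag{3.2}$$

Consequently,

$$\mathbb E|\Delta|^p\le\frac4\eta\mathbb E\big[|\Delta|^{p-1}|Y|\big]+\frac{16(p-1)}{\eta^2}\mathbb E\big[|\Delta|^{p-2}|Y|^2\big].$$

Hölder's inequality turns this into a quadratic inequality for $\|\Delta\|_{L^p}$, which gives the first assertion. The second follows from $\|Y\|_{L^p}^2\le|D|+\|\Delta\|_{L^p}$ and $|D|\le4\eta(2\sqrt n+\eta)\le12\eta\sqrt n$. ∎

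We next move to the real point $s_\eta:=\sigma_1+|\sigma_1-s_+|+\eta$.

**Lemma 3.3.** *If $p\ge1$ is an integer and $p^{2/3}n^{-1/6}\le\eta\le\sqrt n$, then*

$$\|Y(s_\eta)\|_{L^{2p}}+\|U'(s_\eta)\|_{L^{2p}}+1/\eta\le Cn^{1/4}\eta^{1/2}.$$

*Proof.* Let $\zeta=s_++\mathrm i\eta$. The triangle inequality gives $|\zeta-\mu_j|\le s_\eta-\mu_j$ for every $j$. By (3.2),

$$|Y(s_\eta)-Y(\zeta)|=|s_\eta-\zeta|\,\Big|1+\sum_j\frac1{(s_\eta-\mu_j)(\zeta-\mu_j)}\Big|\le2\Big(1+\frac{|\sigma_1-s_+|}\eta\Big)|Y(\zeta)|.$$

Apply the Cauchy–Schwarz inequality and Lemmas 3.1 and 3.2 with exponent $4p$, noting that $p/\eta\le n^{1/4}\eta^{1/2}$. Finally, $0\le U'(s_\eta)-Y(s_\eta)\le2/\eta$. ∎

### 3.2. Determinant analysis

A small gap $\sigma_1-\sigma_2$ gives $H$ a heavy tail, but only in the negative direction. A one-sided estimate avoids it.

**Lemma 3.4.** $\|\det_+H\|_{L^2}\le(Cd^{1/3}n^{1/6})^d$.

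*Proof.* Take $\eta=d^{2/3}n^{-1/6}$. By (2.3) and $\log(1+t)\ge t/(1+t)$,

$$\mathbb E[e^{\eta H_{ii}/2}\mid G]=\exp\Big(\frac{\eta\sigma_1}2-\frac12{\sum}'\log(1+\eta w_j)\Big)\le e^{\eta U'(\sigma_1+\eta)/2}\le e^{\eta U'(s_\eta)/2}.$$

Hence $\mathbb P(H_{ii}>U'(s_\eta)+t\mid G)\le e^{-\eta t/2}$. The positive part $(H_{ii})_+$ thus has conditional $L^2$ norm at most $|U'(s_\eta)|+3/\eta$.

The diagonal entries are independent given $G$, and $\det_+H\le\prod_i(H_{ii})_+$ by Hadamard's inequality. It follows that

$$\mathbb E({\det}_+H)^2\le\mathbb E\big(|U'(s_\eta)|+3/\eta\big)^{2d}.$$

Apply Lemma 3.3 with $p=d$. ∎

For the reverse bound, we move $\sigma_1$ far enough past its conditional mode that the term $TI$ dominates (2.3).

**Lemma 3.5.** $\mathbb E\det_+H\ge(cd^{1/3}n^{1/6})^d$.

*Proof.* Condition on $\sigma_2,\dots,\sigma_n$. Let $s_*>\sigma_2$ minimize $U$, put $\phi(t)=U(s_*+t)-U(s_*)$, and define $\delta>0$ by $\phi(\delta)=400d$.

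Since $\phi''$ decreases, we have $\phi(-t)\ge\phi(t)$ for $0<t<s_*-\sigma_2$, and $\phi(2\delta)\le4\phi(\delta)$. Convexity gives $\phi(t)\ge t/\delta$ for $t\ge\delta$. Therefore $\int e^{-\phi}\le4\delta$, and

$$\text{the conditional density of }\sigma_1-s_*\text{ is at least }\frac{e^{-1600d}}{4\delta}\text{ on }[0,2\delta].\tag{3.3}$$

At least half of this interval lies at distance $\delta/2$ or more from $s_+-s_*$. Hence $\mathbb E|\sigma_1-s_+|^d\ge\frac14e^{-1600d}\,\mathbb E(\delta/2)^d$. Lemma 3.1 and Jensen's inequality give

$$\mathbb E\delta^{-d}\ge(\mathbb E\delta^d)^{-1}\ge(cd^{-2/3}n^{1/6})^d.\tag{3.4}$$

Suppose now that $t=\sigma_1-s_*\in[\delta,2\delta]$. The function $\phi'$ is increasing and concave and vanishes at zero. By (3.1),

$$T=\phi'(t)\ge400d/\delta,\qquad V\le\phi''(t)\le T/\delta,\qquad \max_jw_j\le1/\delta.$$

For a fixed unit vector $\mathbf e$, the chi-square inequality [16, Lemma 1] states that

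$$\Big|{\sum}'w_j\big((\mathbf e^\top\boldsymbol\xi_j)^2-1\big)\Big|\le2\sqrt{Vu}+2u\max_jw_j$$

except with conditional probability $2e^{-u}$. Take $u=4d$ and a union bound over a $1/4$-net with at most $9^d$ points. With conditional probability at least $1/2$,

$$\|H-TI\|_2\le2\big(4\sqrt{dV}+8d/\delta\big)\le T/2.$$

In that case $\det_+H\ge(200d/\delta)^d$. By (3.3), $\mathbb E\det_+H\ge\frac18e^{-1600d}(200d)^d\,\mathbb E\delta^{-d}$, and (3.4) completes the proof. ∎

**Theorem 3.6.** *There are absolute constants $c,C>0$ such that, for the random density matrix (1.2) and all $2\le m\le n\le r$,*

$$(cn/m)^{(m-1)/6}\le\mathbb EN\le(Cn/m)^{(m-1)/6}.$$

*In particular, $\log\mathbb EN\sim\frac{m-1}6\log\frac nm$ whenever $n/m\to\infty$.*

*Proof.* Stirling's formula gives $cd^{-1/2}\le c_d^{1/d}\le Cd^{-1/2}$. Combine Lemmas 2.4, 3.4, and 3.5. ∎

The same estimates confine all the locally optimal values at once.

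**Corollary 3.7.** *In the setting of Theorem 3.6, let $L=m\log(en/m)$. With probability at least $1-e^{-L}$, every local solution satisfies*

$$\Big|\,\|\mathcal G\|_F\sqrt{\lambda(\mathbf x,\mathbf y)}-\sqrt n-\sqrt r\,\Big|\le CL^{2/3}n^{-1/6}.$$

*Proof.* Let $h$ be the indicator of $\{|a|>t\}$. Lemmas 2.4, 3.1, and 3.4 and the Cauchy–Schwarz inequality give $\mathbb EN(h)\le e^{CL-ct^{3/2}}$. Take $t$ to be a large multiple of $L^{2/3}$. ∎

## 4. Typical number of local solutions

A large mean could be caused by rare states. We now exclude this possibility. In this section $m$ is fixed, $n\to\infty$, and $r=r_n\ge n$ is arbitrary. Constants may depend on $m$ and on parameters declared fixed.

### 4.1. Local behavior

Let $\boldsymbol\xi_2,\boldsymbol\xi_3,\ldots\in\mathbb R^d$ be independent standard Gaussian vectors, independent of the Airy$_1$ process. Define

$$\mathsf T_\nu:=\sqrt{\frac\nu2}-\sum_{j\ge2}\Big(\frac1{\mathsf a_1-\mathsf a_j}+\frac{\mathsf a_j}{\nu^2+\mathsf a_j^2}\Big),\qquad \mathsf H:=\Big(\lim_{\nu\to\infty}\mathsf T_\nu\Big)I-\sum_{j\ge2}\frac{\boldsymbol\xi_j\boldsymbol\xi_j^\top-I}{\mathsf a_1-\mathsf a_j},\tag{4.1}$$

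and $\mathsf V:=\sum_{j\ge2}(\mathsf a_1-\mathsf a_j)^{-2}$.

**Lemma 4.1.** *These series and the limit in (4.1) converge in probability. At a fixed point $\mathbf x$, the triple $(a(\mathbf x),V/\tau^2,H/\tau)$ converges in law to $(\mathsf a_1,\mathsf V,\mathsf H)$.*

*Proof.* Put $a_j=\tau(\mu_j-s_+)$, so that $w_j=\tau/(a_1-a_j)$. Take $\zeta=s_++\mathrm i\nu/\tau$ with $\nu\ge1$. In this proof $C$ is independent of $\nu$.

Since $\tau^3=8\sqrt{nr}/s_+$, we have $D(\zeta)/\tau^2\to\mathrm i\nu$. Choose $\sqrt D$ in the upper half-plane, which also contains $Y(\zeta)$. Then $|Y-\sqrt D|\le|Y^2-D|/\operatorname{Im}\sqrt D$. Lemma 3.2 and (3.2) give

$$\limsup_n\big\|Y(\zeta)/\tau-\sqrt{\mathrm i\nu}\big\|_{L^2}\le\frac C\nu,\qquad \limsup_n\mathbb E\sum_j\frac1{\nu^2+a_j^2}\le\frac C{\sqrt\nu}.\tag{4.2}$$

If $a_K\le-\nu$, then $\sum_{j>K}a_j^{-2}\le2\sum_j(\nu^2+a_j^2)^{-1}$. By Lemma 3.1(b), for each $\varepsilon>0$,

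$$\lim_{K\to\infty}\limsup_n\mathbb P\Big(\sum_{j>K}a_j^{-2}>\varepsilon\Big)=0.\tag{4.3}$$

It also follows that $\sum_j\mathsf a_j^{-2}<\infty$ almost surely.

Define $T_\nu$ as $\mathsf T_\nu$, but with the $a_j$ and a primed sum. For fixed $\nu$, bounded $a_1$, and sufficiently negative $a_j$, the terms of $T_\nu$ and $V/\tau^2$ are $O(a_j^{-2})$. So are the conditional variances of the independent centered terms $(\boldsymbol\xi_j\boldsymbol\xi_j^\top-I)/(a_1-a_j)$. Truncation and (4.3) show that the three limiting series converge, and that the three finite sums converge to them in law, jointly with $a_1$.

Direct substitution gives

$$\frac T\tau=\frac{\operatorname{Re}Y(\zeta)}\tau+\frac{a_1}{\tau^2}-\sum_j\frac{a_j}{\nu^2+a_j^2}-{\sum}'\frac1{a_1-a_j}.$$

The two terms of the unprimed sum that are absent from $T_\nu$ total at most $1/\nu$ in modulus. By (4.2), $\limsup_n\|T/\tau-T_\nu\|_{L^2}\le C/\nu$. Fatou's lemma gives $\|\mathsf T_\nu-\mathsf T_{\nu'}\|_{L^2}\le C/\nu+C/\nu'$, so $\mathsf T_\nu$ converges in probability. Letting first $n$ and then $\nu$ tend to infinity in (2.3) proves the claim [4, Theorem 3.2]. ∎

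For $\mathbf t\in\mathbf x^\perp\cong\mathbb R^d$, define the magnified landscape and its Taylor polynomial by

$$F(\mathbf t):=a(\exp_{\mathbf x}(\mathbf t/\tau)),\qquad Q(\mathbf t):=a(\mathbf x)+\mathbf g^\top\mathbf t-\tfrac12\mathbf t^\top X\mathbf t,\qquad X:=H/\tau,$$

where $\exp_{\mathbf x}$ is the exponential map of the sphere. Let $\Omega_{\mathbf x}(\beta,\rho)$ be the event that $|F-Q|>\beta\rho^2$ somewhere on the ball $\mathcal B=\{\|\mathbf t\|\le2\rho\}$.

**Lemma 4.2.** *Fix $\beta,M>0$. As $\rho\to0$,*

$$\limsup_n\mathbb P(\Omega_{\mathbf x}(\beta,\rho))=o(1),\qquad \limsup_n\mathbb P\big(\Omega_{\mathbf x}(\beta,\rho),\ \|\mathbf g\|\le M\rho\big)=o(\rho^d).$$

*Proof.* Let $\ell(\mathbf t)$ be the value of $\tau(1+V)^{-1/2}$ at $\exp_{\mathbf x}(\mathbf t/\tau)$, with $\ell=0$ where $\sigma_1=\sigma_2$. The variable $\ell(0)$ is independent of $\mathbf g$ and converges in law to $\mathsf V^{-1/2}>0$. Since $\mathbb P(\|\mathbf g\|\le M\rho)\le C\rho^d$, it suffices to prove, for each fixed $\delta>0$, that

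$$\mathbb P\big(\Omega_{\mathbf x}(\beta,\rho),\ \ell(0)\ge2\delta\big)\le C\rho^p,\qquad p:=d+1,\tag{4.4}$$

for $\rho\le1/2$ and large $n$. We apply twice Morrey's inequality

$$\sup_{\mathcal B}|\psi-\psi(0)|^p\le C\rho^{p-d}\int_{\mathcal B}\|\nabla\psi\|^p.$$

As a function of the singular values, $(1+V)^{-1/2}$ has a gradient of 1-norm at most $2(1+V)^{-3/2}\sum'w_j^3\le2$. Hence $\ell$ is Lipschitz. At a fixed point of the sphere, the derivatives of the $\sigma_k$ in a unit tangent direction are standard Gaussian given $G$. Thus $\mathbb E\|\nabla\ell(\mathbf t)\|^p\le C$. By the inequalities of Morrey and Markov, $\ell(0)\ge2\delta$ implies $\ell\ge\delta$ on all of $\mathcal B$, outside an event of probability $C\rho^p$. In that case $F$ is smooth on $\mathcal B$.

Now fix $\mathbf t\in\mathcal B$ and work at the corresponding point of the sphere, on the event $\ell(\mathbf t)\ge\delta$. There $1+V\le\tau^2/\delta^2$, and (3.1) gives

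$$|T|\le|U'(s_\eta)|+(s_\eta-\sigma_1)(1+V).$$

With $\eta=p^{2/3}n^{-1/6}$, Lemmas 3.1 and 3.3 bound the $L^p$ norm of $T$ on this event by $C\tau$. By Lemma 2.3, the derivatives of $f$ of orders one to three along a great circle then have $L^p$ norms at most $C\tau^2$ on this event.

By polarization and the chain rule, $\tau^2\nabla^3F(\mathbf t)$ is a linear combination of finitely many such derivatives, with bounded coefficients. Therefore

$$\mathbb E\big[\|\nabla^3F(\mathbf t)\|^p\,\mathbf 1_{\ell(\mathbf t)\ge\delta}\big]\le C.$$

Outside a further event of probability $C\rho^p$, Morrey's inequality gives $\|\nabla^2F-\nabla^2F(0)\|_2\le\beta/2$ on $\mathcal B$. Taylor's theorem then yields $|F-Q|\le\beta\rho^2$, which proves (4.4). ∎

### 4.2. Convergence analysis

The matrices $G(\mathbf x)$ at different points are correlated. Their dominant singular vectors are nevertheless almost orthogonal.

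**Lemma 4.3.** *Fix $\alpha_0<1$. Let $G,Z\in\mathbb R^{n\times r}$ be independent and standard Gaussian, and let $G'=\alpha G+\theta Z$, where $|\alpha|\le\alpha_0$ and $\theta=\sqrt{1-\alpha^2}$. The dominant singular pairs $(\mathbf y,\mathbf z)$ of $G$ and $(\mathbf y',\mathbf z')$ of $G'$ satisfy*

$$\mathbb E\big[\langle\mathbf y,\mathbf y'\rangle^2+\langle\mathbf z,\mathbf z'\rangle^2\big]\le Cn^{-2/5}.$$

*Proof.* We may take $n$ large and discard events of probability $O(1/n)$. Put $\eta=n^{1/10}$, $s=s_++3\eta$, and $E=n^{9/20}$.

By Lemma 3.1, we may assume that $|\sigma_1-s_+|$, $|\sigma_1'-s_+|$, and $|\mathbf y^\top Z\mathbf z|$ are at most $\eta$. By Lemma 3.3 for $G'$ with $p=4$, we may also assume that $Y(s_\eta)\ge-E$ for that matrix. Since $Y$ increases beyond $\sigma_1'$ and $s\ge s_\eta$,

$$\operatorname{tr}(sI-\widehat{G'})^{-1}\le s+E.$$

Compress with respect to $(\mathbf y,\mathbf z)$. Write $\mathbf b(Z)=(\mathbf b_1,\mathbf b_2)$, and let $R=(sI-\widehat{G'_\perp})^{-1}$ have the corresponding blocks $R_{ij}$. Interlacing gives $\operatorname{tr}R\le s+E$, while $\operatorname{tr}R_{22}-\operatorname{tr}R_{11}=(r-n)/s=s_-+O(\eta)$. Hence

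$$\operatorname{tr}R_{11}\le\sqrt n+CE,\qquad \operatorname{tr}R_{22}\le\sqrt r+CE.$$

Given $G$ and $Z_\perp$, the vector $\mathbf b(Z)$ is standard Gaussian. Whenever $\|G'_\perp\|_2\le s_++\eta$, we have $\|R\|_F^2\le n/\eta^2+r/s^2\le2n^{4/5}$. A centered Gaussian quadratic form has $L^{20}$ norm at most a constant times its Frobenius norm. We may therefore assume that each $\mathbf b_i^\top R_{ij}\mathbf b_j$ is within $E$ of its conditional mean.

The Schur complement of $sI-\widehat{G'}$ on the span of $(\mathbf y,0)$ and $(0,\mathbf z)$ is

$$\Sigma=\begin{bmatrix}s-\theta^2\mathbf b_2^\top R_{22}\mathbf b_2&-\chi\\-\chi&s-\theta^2\mathbf b_1^\top R_{11}\mathbf b_1\end{bmatrix},\qquad \chi=\mathbf y^\top G'\mathbf z+\theta^2\mathbf b_1^\top R_{12}\mathbf b_2.$$

The preceding estimates give

$$\Sigma\succeq\begin{bmatrix}s_+-\theta^2\sqrt r&-\alpha s_+\\-\alpha s_+&s_+-\theta^2\sqrt n\end{bmatrix}-CEI.$$

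The first matrix on the right has determinant $\theta^4\sqrt{nr}$ and trace in $(0,4\sqrt r]$. Since $E=o(\sqrt n)$, we obtain $\Sigma\succeq\theta^4\sqrt n\,I/8$.

Finally, $\Sigma^{-1}$ is a compression of $(sI-\widehat{G'})^{-1}$, and this resolvent dominates $\mathbf q\mathbf q^\top/(s-\sigma_1')$ for $\mathbf q=(\mathbf y',\mathbf z')/\sqrt2$. Thus

$$\langle\mathbf y,\mathbf y'\rangle^2+\langle\mathbf z,\mathbf z'\rangle^2\le2(s-\sigma_1')\|\Sigma^{-1}\|_2\le C\eta/\sqrt n=Cn^{-2/5}.\qquad∎$$

Write $J(\mathbf x):=(a(\mathbf x),\mathbf g,X)$. By Lemmas 2.3 and 4.1, it converges in law to $\mathsf J:=(\mathsf a_1,\mathsf g,\mathsf H)$, where $\mathsf g$ is standard Gaussian and independent of $(\mathsf a_1,\mathsf H)$.

**Lemma 4.4.** *For fixed $\mathbf x\ne\pm\mathbf x'$, the pair $(J(\mathbf x),J(\mathbf x'))$ converges in law to two independent copies of $\mathsf J$.*

*Proof.* The coefficients of a quadratic polynomial are linear combinations, with weights $O(\rho^{-2})$, of its values at $0$, $\pm\rho\mathbf e_i$, and $\rho(\mathbf e_i+\mathbf e_j)$. Let $J_\rho$ result from applying these formulas to $F$ in place of $Q$. Outside $\Omega_{\mathbf x}(\beta,\rho)$, we have $\|J_\rho-J\|\le C\beta$, with $C$ depending only on $m$. By Lemma 4.2, it suffices to show that, for fixed small $\rho$, the joint characteristic function of $J_\rho(\mathbf x)$ and $J_\rho(\mathbf x')$ factors asymptotically.

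For Lipschitz functions $\Phi,\Psi$ of $\mathcal G$, the Gaussian covariance identity (see [6]) reads

$$\operatorname{Cov}(\Phi,\Psi)=\int_0^1\mathbb E\big\langle\nabla\Phi(\mathcal G),\nabla\Psi\big(t\mathcal G+\sqrt{1-t^2}\,\widetilde{\mathcal G}\big)\big\rangle\,dt,$$

where $\widetilde{\mathcal G}$ is an independent copy. Take $\Phi$ and $\Psi$ to be sines or cosines of fixed linear functionals of $J_\rho(\mathbf x)$ and $J_\rho(\mathbf x')$.

Their gradients are bounded combinations of finitely many tensors $\tau\,\mathbf x_i\circ\mathbf y_i\circ\mathbf z_i$. Here $\mathbf x_i$ is a sample point and $(\mathbf y_i,\mathbf z_i)$ is the dominant singular pair there. The two matrices in each term of the integrand have entrywise correlation $t\langle\mathbf x_i,\mathbf x_j'\rangle$. For large $n$ this is bounded away from $\pm1$, because the sample points converge to $\mathbf x$ and $\mathbf x'$. Lemma 4.3 gives

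$$|\operatorname{Cov}(\Phi,\Psi)|\le C\tau^2n^{-2/5}=O(n^{-1/15}).\qquad∎$$

**Theorem 4.5.** *Fix $m\ge2$, let $A$ be given by (1.2), and let $n\to\infty$ with any $r=r_n\ge n$. For every bounded Lipschitz function $h$,*

$$\frac{N(h)}{\tau^{m-1}}\to\kappa_m(h):=c_{m-1}\,\mathbb E\big[h(\mathsf a_1)\,{\det}_+\mathsf H\big]\quad\text{in }L^1.$$

*In particular, $N/\tau^{m-1}\to\kappa_m:=\kappa_m(1)\in(0,\infty)$. The empirical distribution of the heights of the local solutions converges weakly, in probability, to the law of $\mathsf a_1$ under the probability measure weighted by $\det_+\mathsf H$.*

*Proof.* By Lemma 3.4, the variables $\det_+X$ are uniformly integrable. Lemmas 2.4 and 4.1 therefore give $\tau^{-d}\mathbb EN(h)\to\kappa_m(h)$, and Theorem 3.6 gives $0<\kappa_m<\infty$. By linearity we may assume $0\le h\le1$. Since the means converge, it remains to prove

$$\mathbb E\big(\kappa_m(h)-\tau^{-d}N(h)\big)_+\to0.\tag{4.5}$$

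We do so by measuring the set of points at which the Newton step is short.

Fix $\gamma,\varepsilon\in(0,1)$ and let $\mathcal K=\{X:\gamma I\preceq X\preceq\gamma^{-1}I\}$. Excluding countably many $\gamma$, we have $\mathbb P(\mathsf H\in\partial\mathcal K)=0$. Define

$$\Phi(a,\mathbf g,X):=h(a)\,\mathbf 1\{X\in\mathcal K,\ \|X^{-1}\mathbf g\|\le\rho\}.$$

This bounded function does not depend on the tangent basis and is almost surely continuous at $\mathsf J$. Integrate over $S^d/\{\pm1\}$, whose volume is $(2\pi)^{d/2}c_d$. By Lemma 4.4 and dominated convergence, the variance of the integral tends to zero. Hence, in $L^2$,

$$\int\Phi(J(\mathbf x))\,d\mathbf x\to(2\pi)^{d/2}c_d\,\mathbb E\Phi(\mathsf J)=(1+O(\rho^2))\,v_d\rho^d\,c_d\,\mathbb E\big[h(\mathsf a_1)\det\mathsf H\ \mathbf 1_{\mathsf H\in\mathcal K}\big],\tag{4.6}$$

where $v_d$ is the volume of the unit ball in $\mathbb R^d$.

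Put $\beta=\gamma\varepsilon^2/5$. Call $\mathbf x$ *good* if $\Phi(J(\mathbf x))>0$ and $\Omega_{\mathbf x}(\beta,\rho)$ does not occur. Since $\Phi>0$ forces $\|\mathbf g\|\le\rho/\gamma$, Lemma 4.2 applies to the points with $\Phi>0$ that are not good. The upper limit in $n$ of their expected volume is $o(\rho^d)$.

At a good point, $Q$ attains its maximum at $\mathbf t_0=X^{-1}\mathbf g$. On the sphere $\|\mathbf t-\mathbf t_0\|=\varepsilon\rho$, which lies in $\mathcal B$,

$$F(\mathbf t)\le Q(\mathbf t_0)-\tfrac12\gamma\varepsilon^2\rho^2+\beta\rho^2<Q(\mathbf t_0)-\beta\rho^2\le F(\mathbf t_0).$$

Thus $F$ has a local maximum inside this sphere. Every good point is therefore within distance $(1+\varepsilon)\rho/\tau$ of a local solution, whose height differs from its own by at most $C\rho^2$.

A spherical cap has no more volume than a Euclidean ball of the same radius. Covering the good points by the caps about the local solutions gives

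$$v_d(1+\varepsilon)^d\rho^d\,\tau^{-d}N(h)\ge\int_{\rm good}\big(h(a(\mathbf x))-C\rho^2\big)\,d\mathbf x=\int\Phi(J(\mathbf x))\,d\mathbf x-\mathcal E.$$

Here $\mathcal E\ge0$. The good points have expected volume $O(\rho^d)$, so $\limsup_n\mathbb E\mathcal E=o(\rho^d)$.

Divide by $v_d(1+\varepsilon)^d\rho^d$ and use (4.6). Letting $n\to\infty$, $\rho\to0$, $\varepsilon\to0$, and $\gamma\to0$, in this order, proves (4.5). The last assertion follows by considering $N(h)/N$. ∎

*Example 1.* Let $r=mn$, so that $A$ is positive definite. For $m=2$, the problem has $2n^2$ complex critical points [12], but with high probability only of order $n^{1/6}$ of them attract either scheme. For $m=5$, the smaller dimension in the first experiment of [7], the order is $n^{2/3}$. A local solution of height $a$ has value $(s_++a/\tau)^2/\|\mathcal G\|_F^2$. For fixed $m$, two typical optimal values thus differ by a relative amount of order $n^{-2/3}$, although by Lemma 2.1 they almost surely never coincide. The sampling law is not specified in [7], so the comparison with those experiments is qualitative.

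## 5. Conclusion

For real random density matrices from the induced ensemble, the number of locally best rank-1 separable approximations is governed by the spectral edge of a Gaussian matrix. For all $2\le m\le n\le r$, its mean is $(n/m)^{(m-1)/6}$ up to a factor exponential in $m$. For fixed $m$, the number concentrates about its mean, and the locally optimal values follow a weighted Tracy–Widom law.

The constant $\kappa_m$ is given as an expectation and has not been evaluated numerically. Concentration for growing $m$, the corresponding law over the complex field, and the sizes of the basins of attraction are left open.
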